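# QUADRATIC WEIGHTS: AN ELEMENTARY PROOF OF THE UNICOMARK RECOVERY BOUND VIA PAIRING OF ROUTED BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-bit watermark for large language models should return its payload exactly, even after the text has been edited. The recovery theorem of `UniCoMark` bounds the probability of failure by $(2^r-1)\exp(-\frac12\Delta_{\min}L_{\mathrm{eff}})$, and its original proof relies on Hoeffding's inequality. We prove the same bound under the same hypotheses without invoking any concentration theorem. Each observed bit that separates two candidate messages receives one of Catoni's quadratic weights $1\mp\theta+\theta^2/2$, and correct bits are paired with incorrect ones. Besides Markov's inequality and the union bound, the proof needs one polynomial identity and the estimate $1+x\le e^x$. The same calculation covers independent random routing and unequal flip rates, with no loss in the exponent.

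## 1 INTRODUCTION

Multi-bit watermarks allow text from a large language model (LLM) to be traced to a user or a deployment (Qu et al., 2025; Feng et al., 2025). `UniCoMark` (Anonymous, 2027) spreads an error-correcting codeword over the generated tokens and searches for the message that best matches the received text. Its main theorem bounds the probability that the best match is wrong when some tokens carry a noisy watermark and the others carry none.

The difficulty in that theorem is a tail estimate for a mixture of biased and fair bits. A proof at full strength must keep i) **the constant** $1/2$ in the exponent, ii) **both kinds of bits**, and iii) **the whole parameter range**, including the noiseless case. The original proof obtains all three by citing Hoeffding (1963). The shortest self-contained alternative we know is the Chernoff–Bhattacharyya calculation recalled in Section 5. Table 1 lists what each route requires.

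Our observation is that the exponential weights $e^{\mp\theta}$ of the usual argument can be cut off after the quadratic term. The mean of a truncated weight is *exactly* one plus the exponent that Hoeffding's lemma would supply. The two truncated weights still multiply to at least one, which is enough to control a majority vote. These polynomials come from Catoni (2012), who used them to estimate the mean of a heavy-tailed distribution.

Table 1: Routes to the recovery bound. Markov's inequality and the union bound are not listed. ✓: full strength; △: identical flip rates only, in the cited form; ×: loses a constant in the exponent.

| Route | Further ingredients | Strength |
|---|---|---|
| Original (Anonymous, 2027) | Hoeffding's lemma, i.e., a second-order Taylor estimate of a log-moment function | ✓ |
| Chernoff–Bhattacharyya (see Mulzer, 2018, §5.1) | AM–GM; a square-root parameter; a limiting case; $1+x\le e^x$ | ✓ |
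| Encoding (Mulzer, 2018, §3.4) | Change of measure; a lower bound on relative entropy | △ |
| Combinatorial (Kuszmaul, 2025) | A maximal inequality; grouping; geometric tails | × |
| This paper | One polynomial identity; $1+x\le e^x$ | ✓ |

**Contributions.**

1. We prove the `UniCoMark` recovery theorem with no auxiliary lemma and no case distinction. The complete proof is Appendix A.1.
2. We show that the calculation also applies to independent uniform routes and unequal flip rates, which the original hypotheses do not cover.

## 2 BACKGROUND

**Codewords.** A message $m\in\{0,1\}^r$, $r\ge1$, is encoded as $c(m)\in\{0,1\}^{N_c}$. With $d_H$ denoting Hamming distance, the relative minimum distance is

$$\Delta_{\min}=\min_{u\ne v}\frac{d_H(c(u),c(v))}{N_c}.$$

**Routed bits.** From each token, the detector reads a $k$-bit label and removes a keyed mask. A keyed route then assigns each of the $k$ resulting bits to a codeword coordinate. We index these *routed bits* by $o$. Bit $o$ has value $z_o\in\{0,1\}$ and coordinate $\ell_o\in[N_c]$.

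**Exact decoding.** The decoding metric of a candidate $v$ counts its disagreements with the routed bits:

$$D(v)=\#\{o: z_o\ne c_{\ell_o}(v)\}. \tag{1}$$

This is the metric of Anonymous (2027), written bit by bit. The exact decoder returns a minimizer $\hat m_{\mathrm{exact}}$ of $D$, with ties broken arbitrarily.

## 3 QUADRATIC WEIGHTS

This section explains the choice of weights. When the true message $m$ is compared with a competitor $v$, only the coordinates where their codewords differ matter. A bit routed to such a coordinate votes for exactly one of the two. For $\theta\ge0$, we give it weight

$$\alpha=1-\theta+\tfrac12\theta^2\ \text{ if it votes for } m,\qquad \beta=1+\theta+\tfrac12\theta^2\ \text{ if it votes for } v.$$

**(1) Pairing.** These weights do not dominate the exponential weights one by one, since $\beta<e^\theta$ for $\theta>0$. They do so in pairs: Sophie Germain's identity gives $\alpha\beta=1+\theta^4/4\ge1$. If $v$ ties or wins, every vote for $m$ can be paired with a vote for $v$, and each leftover vote weighs $\beta\ge1$. The product of all the weights is then at least one.

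**(2) Averaging.** A vote that is wrong with probability $q$ has mean weight $1-(1-2q)\theta+\theta^2/2$. After applying $1+x\le e^x$, the contributions of the votes add in the exponent. Biased and fair bits therefore need not be reduced to a common distribution.

## 4 MESSAGE ACCURACY ANALYSIS

We first record the model of Anonymous (2027, Appendix E), then state the bound and discuss its scope.

### 4.1 Routing and Noise Model

The received text has $A$ tokens that retain the watermark and $B$ tokens that carry none, where $A+B>0$. These supply $kA$ *biased* and $kB$ *zero-mean* routed bits, respectively. Fix the true message $m$ and a flip rate $p\in[0,1/2]$. For $v\ne m$, put

$$J_v=\{\ell: c_\ell(v)\ne c_\ell(m)\},\qquad \delta_v=|J_v|/N_c\ge\Delta_{\min}.$$

The model makes two assumptions for every $v\ne m$.

**(R) Uniform routing.** Exactly $\delta_vkA$ biased bits and $\delta_vkB$ zero-mean bits are routed to $J_v$.

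**(N) Independent noise.** The bits routed to $J_v$ are independent. The event $z_o\ne c_{\ell_o}(m)$ has probability $p$ for a biased bit and $1/2$ for a zero-mean bit.

Assumption (N) may hold conditionally, for instance given the routes and the edit pattern. The proof is then read under that conditioning, and averaging gives the same bound unconditionally.

### 4.2 Recovery Bound under Textual Attacks

**Theorem 1** (Recovery bound under uniform routing; Anonymous, 2027)**.** *Set $L_{\mathrm{eff}}=k(1-2p)^2\frac{A^2}{A+B}$. If (R) and (N) hold, then*

$$\Pr(\hat m_{\mathrm{exact}}\ne m)\le(2^r-1)\exp\left(-\tfrac12\Delta_{\min}L_{\mathrm{eff}}\right). \tag{2}$$

### 4.3 Random Routing and Unequal Flip Rates

Assumption (R) is restrictive, since it forces every $\delta_vkA$ to be an integer. For $N_c=64$, $k=4$ and $A=254$, for example, every $|J_v|$ must be divisible by $8$. Flip rates also vary along a real text. Because our proof uses only the mean of each weight, it accommodates both effects.

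**Theorem 2** (Recovery bound under random routing)**.** *In place of (R) and (N), suppose that the $k(A+B)$ pairs $(\ell_o,z_o)$ are independent, that each $\ell_o$ is uniform on $[N_c]$, and that $\Pr(z_o\ne c_{\ell_o}(m)\mid\ell_o)=p_o$ for constants $p_o$. Suppose that the $p_o$ average to $p$ over the biased bits and equal $1/2$ on the zero-mean bits. Then Eq. (2) holds.*

Like the original theorem, both statements concern independent bits and exact minimization of $D$. They do not cover dependence among the bits of one token, or the approximate decoder used in the `UniCoMark` experiments.

## 5 RELATED WORK

**Multi-bit watermarking.** Theorem 1, its model, and its reduction to pairwise comparisons by a union bound are taken from Anonymous (2027). That reduction is standard in coding theory (Gallager, 1968). WeaveMark (Park et al., 2026) also spreads a codeword over tokens and decodes it from vote margins.

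**Exponential moments.** Applying Markov's inequality to a product of independent weights is the method of Bernstein and Chernoff (1952), and our proof is an instance of it. The classical version for unequal flip rates (Hoeffding, 1963, Theorem 1; Mulzer, 2018, §5.1) specializes to $N$ votes with average flip rate $\bar q$ as follows. One uses weights $t^{\mp1}$, merges their unequal means by AM–GM, and takes $t=\sqrt{(1-\bar q)/\bar q}$, passing to a limit if $\bar q=0$. This gives the Bhattacharyya bound $(4\bar q(1-\bar q))^{N/2}$, which $1+x\le e^x$ then weakens to the required exponential. Our proof keeps only that last estimate. In exchange, it does not produce the sharper intermediate bound.

**Quadratic influence functions.** The closest earlier argument is that of Catoni (2012, Eq. (2.1) and Proposition 2.1). He takes a function $\psi$ with

$$-\log(1-x+x^2/2)\le\psi(x)\le\log(1+x+x^2/2)$$

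and bounds the exponential moments of a sum of $\psi$-transformed observations. Our weights and averaging step are his, and $\alpha\beta\ge1$ is implicit in the existence of $\psi$. What we add is the pairing step, which lets these weights control the untransformed decoding metric with exactly the constant in Eq. (2). We do not claim a new concentration method.

**Other tail arguments.** Mulzer (2018) surveys five proofs of Chernoff's bound. Kuszmaul (2025) gives a combinatorial proof that determines the exponent up to a constant factor. Exact error exponents for majority voting appear in Gao et al. (2016) for voters of unequal ability, and in Karge (2026, Theorem 2) for identically distributed voters who may abstain. In our Theorem 2, a bit routed outside $J_v$ plays the role of an abstention.

## 6 CONCLUSION

The `UniCoMark` recovery bound follows from pairing two quadratic weights and taking one expectation. The argument keeps the original constant and parameter range, and it extends to random routes and unequal flip rates.

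## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REFERENCES

Anonymous. UniCoMark: Unbiased and robust multi-bit LLM watermarking via co-design of error-resilient recovery and sampling. *arXiv preprint arXiv:2612.48677*, 2027.

Olivier Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185, 2012. Numbering as in arXiv:1009.2048.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

Xiaoyan Feng, He Zhang, Yanjun Zhang, Leo Yu Zhang, and Shirui Pan. BiMark: Unbiased multilayer watermarking for large language models. In *International Conference on Machine Learning*, 2025.

Robert G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

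Chao Gao, Yu Lu, and Dengyong Zhou. Exact exponent in optimal rates for crowdsourcing. *arXiv preprint arXiv:1605.07696*, 2016.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Jonas Karge. Learning when to abstain: Jury theorems for epistemic filtering. *arXiv preprint arXiv:2602.22413*, 2026.

William Kuszmaul. A simple and combinatorial approach to proving Chernoff bounds and their generalizations. *arXiv preprint arXiv:2501.03488*, 2025.

Wolfgang Mulzer. Five proofs of Chernoff's bound with applications. *arXiv preprint arXiv:1801.03365*, 2018.

Gang-Hyun Park, Ju-Hyeong Lee, Hee-Youl Kwak, and Dae-Young Yun. WeaveMark: Robust and scalable multi-bit LLM watermarking via coded payload spreading. *arXiv preprint arXiv:2609.02177*, 2026.

Wenjie Qu, Wengrui Zheng, Tianyang Tao, Dong Yin, Yanze Jiang, Zhihua Tian, Wei Zou, Jinyuan Jia, and Jiaheng Zhang. Provably robust multi-bit watermarking for AI-generated text. In *USENIX Security Symposium*, 2025.

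## A RECOVERY THEOREMS

### A.1 Proof of Theorem 1

**Theorem 1 restated.** Under (R) and (N), $\Pr(\hat m_{\mathrm{exact}}\ne m)\le(2^r-1)\exp(-\frac12\Delta_{\min}L_{\mathrm{eff}})$.

*Proof.* Put

$$\theta=\frac{(1-2p)A}{A+B},\qquad \alpha=1-\theta+\tfrac12\theta^2,\qquad \beta=1+\theta+\tfrac12\theta^2.$$

Then $\beta\ge1$ and $\alpha\beta=(1+\frac12\theta^2)^2-\theta^2=1+\frac14\theta^4\ge1$. In particular, $\alpha>0$.

Fix $v\ne m$. Of the bits routed to $J_v$, let $g$ agree with $c(m)$ and let the other $h$ agree with $c(v)$. Give the former weight $\alpha$ and the latter weight $\beta$, and let $W=\alpha^g\beta^h>0$ be the product. Bits routed outside $J_v$ contribute equally to $D(v)$ and $D(m)$, so

$$D(v)\le D(m)\ \Longrightarrow\ g\le h\ \Longrightarrow\ W=(\alpha\beta)^g\beta^{h-g}\ge1. \tag{3}$$

A biased bit has mean weight $(1-p)\alpha+p\beta$, and a zero-mean bit has mean weight $(\alpha+\beta)/2$. Both means are positive. Using Eq. (3), then (R) and (N), and then $1+x\le e^x$,

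$$
\begin{aligned}
\Pr\big(D(v)\le D(m)\big)\le\mathbb E[W]
&=\left(1-(1-2p)\theta+\tfrac12\theta^2\right)^{\delta_vkA}\left(1+\tfrac12\theta^2\right)^{\delta_vkB}\\
&\le\exp\left(\delta_v\left[-k(1-2p)A\theta+\tfrac12k(A+B)\theta^2\right]\right)\\
&=\exp\left(-\tfrac12\delta_vL_{\mathrm{eff}}\right),
\end{aligned} \tag{4}
$$

because $k(1-2p)A\theta=k(A+B)\theta^2=L_{\mathrm{eff}}$.

A decoding error requires $D(v)\le D(m)$ for at least one of the $2^r-1$ competitors. Summing Eq. (4) over them and using $\delta_v\ge\Delta_{\min}$ proves the theorem. □

### A.2 Proof of Theorem 2

*Proof.* Keep the notation above and give weight $1$ to every bit routed outside $J_v$. This leaves $W$ and Eq. (3) unchanged. The $k(A+B)$ weights are positive and independent, and bit $o$ is routed to $J_v$ with probability $\delta_v$. Since $\sum_o(1-2p_o)=k(1-2p)A$,

$$
\begin{aligned}
\mathbb E[W]&=\prod_o\left(1+\delta_v\left[-(1-2p_o)\theta+\tfrac12\theta^2\right]\right)\\
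&\le\exp\left(\delta_v\left[-k(1-2p)A\theta+\tfrac12k(A+B)\theta^2\right]\right)
=\exp\left(-\tfrac12\delta_vL_{\mathrm{eff}}\right).
\end{aligned}
$$

Summing over the competitors as before gives Eq. (2). □
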